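# A Short and Elementary Proof of the Error Bound for the Tuning-free Rank Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the finite-sample $L_2$ error bound of Wang, Peng, Bradic, Li and Wu (2020) for $L_1$ penalized Wilcoxon rank regression. The original proof combines symmetrization, the contraction theorem, a maximal inequality and the bounded difference inequality. We replace all four by one induction of a few lines, which also bounds the simulated tuning parameter. The leading constant improves from 8 to 2, and the probability guarantee is at least as strong. The original statement needs one correction: its density condition is printed on an interval that can be shorter than the one its proof uses, and we show that the literal statement is false. We prove the bound for every sample size when the condition holds on a quarter of the interval used in that proof. We also prove it under the printed conditions when $q\sqrt{\log p/n}$ is small.

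KEY WORDS: Elementary proof, Heavy-tailed error, High dimension, Rank Lasso, Tuning parameter.

## 1 Introduction

Suppose that the data follow the linear model

$$\mathbf Y=\mathbf X\boldsymbol\beta_0+\boldsymbol\epsilon, \tag{1}$$

in which $\mathbf X$ is a fixed $n\times p$ matrix with rows $\mathbf x_1^T,\ldots,\mathbf x_n^T$, and the errors $\epsilon_1,\ldots,\epsilon_n$ are independent with a common density $f$. The support $A$ of $\boldsymbol\beta_0$ has $q\ge1$ elements, and $n\ge2$. The Rank Lasso of Wang et al. (2020) adds an $L_1$ penalty to the dispersion function of Jaeckel (1972):

$$\widehat{\boldsymbol\beta}(\lambda)\in\arg\min_{\boldsymbol\beta}\Big\{\frac1{n(n-1)}\sum_{i\ne j}\big|(Y_i-\mathbf x_i^T\boldsymbol\beta)-(Y_j-\mathbf x_j^T\boldsymbol\beta)\big|+\lambda\|\boldsymbol\beta\|_1\Big\}. \tag{2}$$

Its tuning parameter $\lambda^*$ can be simulated without knowing $f$. The main result of that paper, its Theorem 1, asserts that

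$$\|\widehat{\boldsymbol\beta}(\lambda^*)-\boldsymbol\beta_0\|_2\le\frac{8(1+\bar c)c_0}{b_2b_3}\sqrt{\frac{q\log p}{n}} \tag{3}$$

with probability at least $1-\alpha_0-p^{-2}$, with no moment assumption on the errors. The constants are defined in Section 2.

The difficult part of (3) is to control the nonsmooth loss uniformly over an $L_1$ ball. After splitting the observations into disjoint pairs, Wang et al. (2020) bound the expected supremum by symmetrization, the contraction theorem (Ledoux and Talagrand, 1991) and a maximal inequality. They then obtain a tail bound from the bounded difference inequality. A separate lemma, proved in their supplement, bounds $\lambda^*$.

This is the standard route for Lipschitz losses (van de Geer, 2008), and Lin et al. (2025) follow the same strategy for group penalties. For quantile regression, Belloni and Chernozhukov (2011) work with exponential moments. This saves the concentration step but still needs symmetrization and contraction. For least absolute deviations, Wang (2013) uses a covering argument, which requires further design conditions such as an upper sparse eigenvalue bound. Zhou et al. (2024) smooth the rank loss and so study a different estimator.

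We show that (3) follows from a much more direct argument.

- A single induction (Lemma 1) bounds the exponential moment of the supremum. It uses the Lipschitz inequality at one well-chosen point and the convexity of the exponential. It introduces no second sample, random signs or nets.
- The resulting tail bound (Lemma 2) controls both the loss and $\lambda^*$. No result of empirical process theory and no lemma of Wang et al. (2020) is quoted.
- Nothing is lost in the conclusion. The constant 8 becomes 2, and $p^{-2}$ becomes $2p^{-3}$.

The original statement is false if its density condition is read literally. We therefore prove it with that condition imposed where the original proof uses it, and we treat the literal reading separately.

Section 2 presents the two lemmas and the error bound. Section 3 deals with the printed density condition, and Section 4 concludes. All proofs are in the Appendix.

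## 2 The methodology

### 2.1 Background

Write $\zeta_{ij}=\epsilon_i-\epsilon_j$ and $\mathbf d_{ij}=\mathbf x_i-\mathbf x_j$, and let $\operatorname{Ave}$ denote the average over the $n(n-1)$ ordered pairs $i\ne j$. The variable $\zeta=\zeta_{12}$ is symmetric, with density $f^*(t)=\int f(s)f(s+t)\,ds$. In terms of $\boldsymbol\gamma=\boldsymbol\beta-\boldsymbol\beta_0$, the loss in (2) is

$$Q_n(\boldsymbol\gamma)=\operatorname{Ave}|\zeta_{ij}-\mathbf d_{ij}^T\boldsymbol\gamma|.$$

Since $|z-u|\ge|z|-u\operatorname{sign}(z)$, we have $Q_n(\boldsymbol\gamma)-Q_n(\mathbf 0)\ge\mathbf S_n^T\boldsymbol\gamma$, where

$$\mathbf S_n=-\operatorname{Ave}\{\operatorname{sign}(\zeta_{ij})\mathbf d_{ij}\}=-\frac{2}{n(n-1)}\sum_{i=1}^n(2r_i-n-1)\mathbf x_i \tag{4}$$

and $r_i$ is the rank of $\epsilon_i$. The ranks form a uniform random permutation, so the law of $\mathbf S_n$ does not involve $f$. For $c>1$ and a small $\alpha_0>0$, the tuning parameter is

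$$\lambda^*=c\,\min\{t:P(\|\mathbf S_n\|_\infty\le t)\ge1-\alpha_0\}. \tag{5}$$

We use the smallness of $\alpha_0$ only to ensure $\lambda^*>0$. For any design with two distinct rows, $\alpha_0<1/2$ is enough: exchanging the ranks of those two observations changes $\mathbf S_n$, so $P(\mathbf S_n=\mathbf 0)\le1/2$.

### 2.2 The new argument

Call a Borel function $\psi:\mathbb R^2\to\mathbb R$ *admissible* if, for all $z,u,v$,

$$\psi(z,0)=0,\qquad|\psi(z,u)-\psi(z,v)|\le|u-v|,\qquad \mathrm E\,\psi(\zeta,u)=0.$$

**Lemma 1.** *Let $\psi$ be admissible, let $\zeta_1,\ldots,\zeta_m$ be independent copies of $\zeta$, and let $\mathbf a_1,\ldots,\mathbf a_m\in\mathbb R^p$ satisfy $\|\mathbf a_k\|_\infty\le b$. Then for every $t>0$,*

$$\mathrm E\exp\Big\{t\sup_{\|\boldsymbol\gamma\|_1\le1}\sum_{k=1}^m\psi(\zeta_k,\mathbf a_k^T\boldsymbol\gamma)\Big\}\le2p\cosh^m(tb).$$

The obstacle is that the maximizing $\boldsymbol\gamma$ depends on $\zeta_k$, so the $k$th term is not centered at the maximizer. We move its argument to a point $v$ that does not depend on $\zeta_k$:

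$$\psi(\zeta_k,u)\le\psi(\zeta_k,v)+\max(u-v,\;v-u). \tag{6}$$

The first term on the right is now centered, and the second is a maximum of two affine functions. We choose $v$ so that these two functions give the same supremum.

*Remark 1.* This equalizing choice of $v$ is borrowed from the minimax forecaster of online learning (Cesa-Bianchi et al., 1997; Cesa-Bianchi and Shamir, 2011). The hyperbolic cosine potential in the proof is familiar from balancing games (Spencer, 1977), and proofs of the contraction theorem also treat one summand at a time. Up to constants, the classical tools give the same sub-Gaussian bound as Lemma 1. Our contribution is the direct proof, which we have not seen elsewhere. Khribch and Chérief-Abdellatif (2026) obtain a related contraction principle without symmetrization, for centered scalar coefficients.

Averaging over permutations, a device of Hoeffding (1963), carries Lemma 1 over to all pairs.

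**Lemma 2.** *Let $\psi$ be admissible, $p\ge2$ and $\max_{i,j}|x_{ij}|\le b_1$. Put $\tau=8\sqrt2\,b_1\sqrt{\log p/n}$. Then for every $R>0$,*

$$P\Big(\sup_{\|\boldsymbol\gamma\|_1\le R}\operatorname{Ave}\psi(\zeta_{ij},\mathbf d_{ij}^T\boldsymbol\gamma)>R\tau\Big)\le2p^{-3}.$$

### 2.3 The near-oracle $L_2$ error bound

Following Wang et al. (2020), set $\bar c=(c+1)/(c-1)$, $c_0=4\sqrt2\,b_1c$ and

$$\Gamma=\{\boldsymbol\gamma:\|\boldsymbol\gamma_{B^c}\|_1\le\bar c\|\boldsymbol\gamma_B\|_1\text{ for some }B\text{ with }|B|\le q\}.$$

Every $\boldsymbol\gamma\in\Gamma$ satisfies $\|\boldsymbol\gamma\|_1\le(1+\bar c)\sqrt q\|\boldsymbol\gamma\|_2$. Their conditions involve positive constants $b_1,b_2,b_3$.

**(C1)** All entries of $\mathbf X$ lie in $[-b_1,b_1]$, and $\sum_i\mathbf x_i=\mathbf 0$.

**(C2)** $n^{-1}\|\mathbf X\boldsymbol\gamma\|_2^2\ge b_2\|\boldsymbol\gamma\|_2^2$ for all $\boldsymbol\gamma\in\Gamma$.

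**(C3)** $f^*(t)\ge b_3$ for $|t|\le q\sqrt{\log p/n}$.

Let $\rho$ be one quarter of the right side of (3):

$$\rho=\frac{2(1+\bar c)c_0}{b_2b_3}\sqrt{\frac{q\log p}n}=\frac{c(1+\bar c)\sqrt q\,\tau}{b_2b_3}. \tag{7}$$

Put $\Gamma_\rho=\{\boldsymbol\gamma\in\Gamma:\|\boldsymbol\gamma\|_2=\rho\}$ and $\omega=\sup\{|\mathbf d_{ij}^T\boldsymbol\gamma|:i\ne j,\ \boldsymbol\gamma\in\Gamma_\rho\}$. Under (C1),

$$\omega\le2b_1(1+\bar c)\sqrt q\,\rho=\kappa\,q\sqrt{\log p/n},\qquad\kappa=\frac{16\sqrt2\,b_1^2c(1+\bar c)^2}{b_2b_3}. \tag{8}$$

The corrected density condition is the following.

**(C3′)** $f^*(t)\ge b_3$ for $|t|\le\omega$.

*Remark 2.* Condition (C3′) asks for less than the original proof uses. To reach their display (16), Wang et al. (2020) apply $f^*\ge b_3$ between $0$ and $\mathbf d_{ij}^T\boldsymbol\gamma$ for all $\boldsymbol\gamma\in\Gamma$ of norm $4\rho$, that is, on $[-4\omega,4\omega]$. By (8), the printed interval lacks at most a constant factor, and (C3) implies (C3′) when $\kappa\le1$. Lin et al. (2025) already include such a factor in their assumption (A2), with 34 in place of $16\sqrt2$.

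**Theorem 1.** *Let (C1), (C2) and (C3′) hold, and let $p>(2/\alpha_0)^{1/3}$. With probability at least $1-\alpha_0-2p^{-3}$, every minimizer $\widehat{\boldsymbol\beta}(\lambda^*)$ satisfies*

$$\|\widehat{\boldsymbol\beta}(\lambda^*)-\boldsymbol\beta_0\|_2\le\frac{2(1+\bar c)c_0}{b_2b_3}\sqrt{\frac{q\log p}n}.$$

The assumption on $p$ forces $p\ge2$, so $2p^{-3}\le p^{-2}$. Theorem 1 therefore gives (3) with its stated probability.

## 3 The density condition as printed

Nothing in this section is needed for Theorem 1. The first result shows that the printed conditions suffice for all large $n$ when $f$ and the constants are fixed and $q^2\log p=o(n)$.

**Corollary 1.** *Let (C1), (C2) and (C3) hold, and let $p>(2/\alpha_0)^{1/3}$. There is a $\delta>0$, depending only on $f,b_1,b_2,b_3$ and $c$, such that if $q\sqrt{\log p/n}\le\delta$, then (3) holds with 4 in place of 8, with probability at least $1-\alpha_0-2p^{-3}$.*

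The second result shows that the printed conditions alone do not imply (3), even with normal errors, fixed constants and large $n$.

**Proposition 1.** *Let the errors be $N(0,1)$, let $c=30$, and fix $\alpha_0\in(0,1/2)$. For every large $n$ there are a design with $p>(2/\alpha_0)^{1/3}$ and a vector $\boldsymbol\beta_0$ with $q=1$ such that (C1)–(C3) hold with $(b_1,b_2,b_3)=(1,1/40,1/5)$, but (3) fails with probability one.*

## 4 Conclusions and discussions

The deterministic part of our proof is standard and is shared with Wang et al. (2020). It consists of the cone condition (Bickel et al., 2009), a quadratic lower bound on the expected loss, and localization by convexity (Hjort and Pollard, 2011). The simplification is in the probabilistic part, where four general inequalities and a separate estimate of $\lambda^*$ reduce to repeated use of (6).

Lemma 1 uses neither the convexity of the loss nor the symmetry of $\zeta$, so it applies equally to other Lipschitz losses. We have not revisited the second-stage estimator or the BIC procedure of the original paper.

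## Appendix A: Proofs of Lemma 1, Lemma 2 and Theorem 1

**Proof of Lemma 1.** For $0\le k\le m$ and $\boldsymbol\theta\in\mathbb R^p$, put

$$Z_k(\boldsymbol\theta)=\sup_{\|\boldsymbol\gamma\|_1\le1}\Big\{\boldsymbol\theta^T\boldsymbol\gamma+\sum_{i=1}^k\psi(\zeta_i,\mathbf a_i^T\boldsymbol\gamma)\Big\}.$$

This variable is bounded, and it is measurable by continuity in $\boldsymbol\gamma$. We show by induction on $k$ that, for all $\boldsymbol\theta$,

$$\mathrm E\,e^{tZ_k(\boldsymbol\theta)}\le2\cosh^k(tb)\sum_{j=1}^p\cosh(t\theta_j). \tag{9}$$

The lemma is the case $k=m$, $\boldsymbol\theta=\mathbf 0$. For $k=0$, (9) holds because $Z_0(\boldsymbol\theta)=\|\boldsymbol\theta\|_\infty$.

For $k\ge1$, define $M$ and $v$ by

$$Z_{k-1}(\boldsymbol\theta+\mathbf a_k)=M+v,\qquad Z_{k-1}(\boldsymbol\theta-\mathbf a_k)=M-v.$$

Both depend only on $\zeta_1,\ldots,\zeta_{k-1}$. Inequality (6) with $u=\mathbf a_k^T\boldsymbol\gamma$ gives

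$$Z_k(\boldsymbol\theta)\le\psi(\zeta_k,v)+\max\{Z_{k-1}(\boldsymbol\theta+\mathbf a_k)-v,\ Z_{k-1}(\boldsymbol\theta-\mathbf a_k)+v\}=\psi(\zeta_k,v)+M.$$

Given $\zeta_1,\ldots,\zeta_{k-1}$, the variable $\psi(\zeta_k,v)$ has mean zero and lies in $[-|v|,|v|]$. On this interval $y\mapsto e^{ty}$ lies below its chord, whose value at $0$ is $\cosh(tv)$. Hence

$$\mathrm E\,e^{tZ_k(\boldsymbol\theta)}\le\mathrm E\{e^{tM}\cosh(tv)\}=\tfrac12\mathrm E\,e^{tZ_{k-1}(\boldsymbol\theta+\mathbf a_k)}+\tfrac12\mathrm E\,e^{tZ_{k-1}(\boldsymbol\theta-\mathbf a_k)}.$$

Apply the induction hypothesis to both terms. Since $\frac12\cosh(x+y)+\frac12\cosh(x-y)=\cosh x\cosh y$ and $\|\mathbf a_k\|_\infty\le b$, we obtain (9). □

**Proof of Lemma 2.** Let $W$ be the supremum in the lemma. Put $m=\lfloor n/2\rfloor\ge n/4$ and $b=2b_1R$. For a permutation $\pi$ of $\{1,\ldots,n\}$, let $e_k=(\pi(2k-1),\pi(2k))$ and

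$$W_\pi=\sup_{\|\boldsymbol\gamma\|_1\le R}\sum_{k=1}^m\psi(\zeta_{e_k},\mathbf d_{e_k}^T\boldsymbol\gamma).$$

The pairs $e_1,\ldots,e_m$ are disjoint, so Lemma 1 applies to $W_\pi$ with $\mathbf a_k=R\,\mathbf d_{e_k}$. As $\pi$ varies, each $e_k$ runs equally often through all ordered pairs, so $mW\le(n!)^{-1}\sum_\pi W_\pi$. Convexity of the exponential and $\cosh x\le e^{x^2/2}$ now give $\mathrm E\,e^{tmW}\le2p\,e^{mt^2b^2/2}$. By Markov's inequality with $t=R\tau/b^2$,

$$P(W>R\tau)\le2p\exp\Big(-\frac{m\tau^2}{8b_1^2}\Big)=2p\exp\Big(-\frac{16m\log p}{n}\Big)\le2p^{-3}.\qquad\square$$

**Proof of Theorem 1.** *Step 1: the tuning parameter.* The function $\psi(z,u)=-u\operatorname{sign}(z)$ is admissible because $\zeta$ is symmetric. Lemma 2 with $R=1$ gives $P(\|\mathbf S_n\|_\infty>\tau)\le2p^{-3}<\alpha_0$. Thus $\lambda^*\le c\tau$.

*Step 2: the loss on $\Gamma_\rho$.* Let $h(z,u)=|z-u|-|z|$ and $H(u)=\mathrm E\,h(\zeta,u)$, which is finite since $|h(z,u)|\le|u|$. We have $h(z,u)+h(-z,u)=2(|u|-|z|)_+$. For $|u|\le\omega$, symmetry and (C3′) therefore give

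$$H(u)=\mathrm E(|u|-|\zeta|)_+\ge b_3\int_{-|u|}^{|u|}(|u|-|z|)\,dz=b_3u^2.$$

Let $\boldsymbol\gamma\in\Gamma_\rho$ and put $R=(1+\bar c)\sqrt q\,\rho$. Then $\|\boldsymbol\gamma\|_1\le R$, and by (C1) and (C2),

$$\operatorname{Ave}(\mathbf d_{ij}^T\boldsymbol\gamma)^2=\frac2{n-1}\|\mathbf X\boldsymbol\gamma\|_2^2\ge2b_2\rho^2.$$

Apply Lemma 2 to the admissible function $\psi=(H-h)/2$. With probability at least $1-2p^{-3}$, all $\boldsymbol\gamma\in\Gamma_\rho$ satisfy

$$Q_n(\boldsymbol\gamma)-Q_n(\mathbf 0)\ge\operatorname{Ave}H(\mathbf d_{ij}^T\boldsymbol\gamma)-2R\tau\ge2b_2b_3\rho^2-2R\tau=4c\tau\sqrt q\,\rho. \tag{10}$$

The equality uses $b_2b_3\rho^2=cR\tau$, from (7), and $(c-1)(1+\bar c)=2c$.

*Step 3: localization.* By (5), with probability at least $1-\alpha_0-2p^{-3}$, both (10) and $\|\mathbf S_n\|_\infty\le\lambda^*/c$ hold. On this event, suppose that some minimizer has an error $\widehat{\boldsymbol\gamma}=\widehat{\boldsymbol\beta}(\lambda^*)-\boldsymbol\beta_0$ with $\|\widehat{\boldsymbol\gamma}\|_2>\rho$. Put $\boldsymbol\gamma=\rho\widehat{\boldsymbol\gamma}/\|\widehat{\boldsymbol\gamma}\|_2$. By convexity, the objective in (2) is no larger at $\boldsymbol\beta_0+\boldsymbol\gamma$ than at $\boldsymbol\beta_0$. Therefore

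$$-\frac{\lambda^*}c\|\boldsymbol\gamma\|_1\le\mathbf S_n^T\boldsymbol\gamma\le Q_n(\boldsymbol\gamma)-Q_n(\mathbf 0)\le\lambda^*\big(\|\boldsymbol\gamma_A\|_1-\|\boldsymbol\gamma_{A^c}\|_1\big).$$

Comparing the two ends gives $\|\boldsymbol\gamma_{A^c}\|_1\le\bar c\|\boldsymbol\gamma_A\|_1$, so $\boldsymbol\gamma\in\Gamma_\rho$. By Step 1, the right end is at most $c\tau\sqrt q\,\rho$. This contradicts (10). □

## Appendix B: Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** The Cauchy–Schwarz inequality gives $f^*\le\int f^2$, so (C3) implies $b_3\le\int f^2\le\infty$. Choose $K$ such that $g=\min(f,K)$ satisfies $\int g^2>b_3/2$. Since $g\in L_2$, the function $t\mapsto\int g(s)g(s+t)\,ds$ is continuous. It lies below $f^*$, so $f^*\ge b_3/2$ on some interval $[-t_0,t_0]$, where $t_0>0$ depends only on $f$ and $b_3$.

Take $\delta=t_0/(2\kappa)$. Replacing $b_3$ by $b_3/2$ doubles $\rho$ and $\kappa$. By (8), condition (C3′) then holds with the constant $b_3/2$, and Theorem 1 gives the claim. □

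**Proof of Proposition 1.** Let $V$ be the set of all rearrangements of the vector $((2i-n-1)/n)_{i=1}^n$. Its members have entries in $[-1,1]$, sum zero, and squared norm $s^2=(n^2-1)/(3n)\ge n/4$. Take as the columns of $\mathbf X$ a maximal subset of $V$ whose distinct members satisfy $|\mathbf v^T\mathbf w|\le s^2/10$. Then (C1) holds with $b_1=1$, and by maximality

$$\|\mathbf X^T\mathbf w\|_\infty>s^2/10\qquad\text{for every }\mathbf w\in V. \tag{11}$$

*The dimension.* If $\mathbf w$ is uniform on $V$, then $\mathrm E(\mathbf v^T\mathbf w)^2=s^4/(n-1)$ for each column $\mathbf v$. Summing over the columns and using (11) gives $p>(n-1)/100$, which exceeds $(2/\alpha_0)^{1/3}$ for large $n$. The balls of radius $s/2$ around the columns are disjoint and lie in a ball of radius $3s/2$. Comparing volumes gives $p\le3^n$.

*The conditions.* With $q=1$ and $c=30$, every $\boldsymbol\gamma\in\Gamma$ has $\|\boldsymbol\gamma\|_1\le3\|\boldsymbol\gamma\|_2$. Hence

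$$\|\mathbf X\boldsymbol\gamma\|_2^2\ge s^2\big(\|\boldsymbol\gamma\|_2^2-\|\boldsymbol\gamma\|_1^2/10\big)\ge n\|\boldsymbol\gamma\|_2^2/40,$$

which is (C2). For $|t|\le\sqrt{\log p/n}\le\sqrt{\log3}$, we have $f^*(t)=(4\pi)^{-1/2}e^{-t^2/4}>1/5$, which is (C3).

*The estimator.* By (4), $\mathbf S_n=-2\mathbf X^T\mathbf w/(n-1)$ for some $\mathbf w\in V$, almost surely. Thus (11) gives $\|\mathbf S_n\|_\infty>(n+1)/(15n)$, and so $\lambda^*>2$. The loss in (2) is 2-Lipschitz in $\|\cdot\|_1$, so $\widehat{\boldsymbol\beta}(\lambda^*)=\mathbf 0$ whatever the data. The estimation error then equals $\|\boldsymbol\beta_0\|_2$, while the right side of (3) is bounded uniformly in $n$. Taking the nonzero coefficient of $\boldsymbol\beta_0$ larger than that bound violates (3). □
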